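\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bl}{\bar{\lambda}}

\begin{document}

\title{A Short Convergence Proof for the Parameterized\\ Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bai, Zhang and Li that their Parameterized Proximal Point Algorithm (P-PPA) converges globally with an $O(1/t)$ ergodic rate. The longest part of the existing proof translates between the multiplier that the algorithm computes and a second multiplier used in the analysis. We show that this translation is unnecessary. In its own variables, P-PPA is already a proximal point method for a different matrix, and one substitution verifies this. The rate holds in the original variables because the Lagrangian gap is unchanged when multipliers are shifted by a fixed multiple of the constraint residual. The proof covers the whole parameter range and gives the factor $1/(2(t+2))$ in place of $1/(2(t+1))$.

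\medskip
\noindent\textbf{Keywords} Separable convex programming $\cdot$ Proximal point algorithm $\cdot$ Global convergence $\cdot$ Ergodic rate

\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 90C33
\end{abstract}

\section{Introduction}

This article simplifies the convergence theory of the P-PPA of Bai, Zhang and Li \cite{BZL}, a splitting method for the problem
\begin{equation}\label{prob}
\min\{f(x)+g(y)\mid Ax+By=c,\ x\in\mathcal{X},\ y\in\mathcal{Y}\}.
\end{equation}
Here $f:\R^m\to\R$ and $g:\R^n\to\R$ are convex, the sets $\mathcal{X}\subset\R^m$ and $\mathcal{Y}\subset\R^n$ are nonempty, closed and convex, and $c\in\R^l$. As in \cite{BZL}, both $A\in\R^{l\times m}$ and $B\in\R^{l\times n}$ have full column rank.

The Proximal Point Algorithm (PPA) and its convergence argument go back to Martinet \cite{Mar} and Rockafellar \cite{Roc}. He and Yuan \cite{HY} interpreted primal-dual splitting as PPA in a weighted norm, and the customized PPAs of \cite{GHY,HYZ} were designed by choosing the weight. P-PPA arises in this way from a matrix $G$ with five parameters. The main result of \cite{BZL} has two parts: convergence of the iterates (Theorem 1 there) and an $O(1/t)$ bound for their averages (Theorem 2 there).

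Several works are close to ours. Chambolle and Pock \cite{CP} and Lu and Yang \cite{LY} gave short proofs of ergodic rates; the latter needs only four lines once a method is in proximal form. Gu and Yang \cite{GY} found the optimal ergodic constant for the abstract PPA. Xue \cite{Xue} listed proximal forms of many splitting schemes, and Yan and Yin \cite{YY} showed that different forms of the alternating direction method of multipliers agree after a change of variables. To apply any of the abstract convergence results to P-PPA, one must first put it in proximal form. The only derivation we know is that of \cite[(12)--(20)]{BZL}, repeated for more blocks in \cite{BLDL}. It connects the multiplier $\lambda^k$ associated with $G$ to the computed multiplier $\bl^k$ through four successive eliminations. The simplest complete proof previously available, to our knowledge, is this derivation and the check that $G$ is positive definite, followed by the arguments of \cite{LY,Roc}.

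Our contribution consists of two observations. Firstly, the computed sequence $(x^k,y^k,\bl^k)$ is itself a PPA sequence for another matrix $H$. Two block rows of $H$ are read directly from the algorithm, and the remaining row takes one substitution. Global convergence therefore needs neither $G$ nor a recursion for $\lambda^k$. Secondly, the shift from $\lambda^k$ to $\bl^k$ preserves the Lagrangian gap and turns $G$-distances into $H$-distances. Hence the rate passes to the variables of \cite{BZL} without rewriting any step of the algorithm. The few lines that deduce convergence and a rate from a proximal inequality are classical, and we include them without claiming them as new.

Section 2 introduces the gap function. Section 3 states P-PPA and proves both theorems, without relying on any result of the papers above. Section 4 compares the proofs.

\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|z\|_H^2=\langle z,Hz\rangle$ for a symmetric matrix $H$. The subproblems of P-PPA enter only through the usual first-order condition.

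\begin{lemma}\label{opt}
Let $h$ be convex and $\kappa>0$. If $x^+$ minimizes $h(x)+\frac{\kappa}{2}\|C(x-x')-q/\kappa\|^2$ over a convex set $\Omega$, then
\[
h(x^+)-h(x)\le\langle C(x^+-x),\ q+\kappa C(x'-x^+)\rangle,\quad\forall x\in\Omega.
\]
\end{lemma}

\begin{proof}
Comparing $x^+$ with $x^++\theta(x-x^+)$ for $0<\theta<1$ and using convexity gives
\[
0\le\theta\,[h(x)-h(x^+)]+\theta\,\langle C(x-x^+),\ \kappa C(x^+-x')-q\rangle+O(\theta^2).
\]
Divide by $\theta$ and let $\theta\to0$.
\end{proof}

Fix $\tau\ne0$. Following \cite{BZL}, put $u=(x,y)$, $w=(x,y,\lambda)$, $\M=\mathcal{X}\times\mathcal{Y}\times\R^l$ and
\[
\phi(u)=f(x)+g(y),\qquad r(u)=Ax+By-c,\qquad \mathcal{J}(w)=\tau\bigl(-A^T\lambda,\,-B^T\lambda,\,r(u)\bigr).
\]
Both theorems concern the \emph{gap}
\begin{equation}\label{gap}
\begin{aligned}
\Gamma(w',w)&:=\phi(u')-\phi(u)+\langle w'-w,\mathcal{J}(w)\rangle\\
&\phantom{:}=\phi(u')-\phi(u)+\tau\langle\lambda',r(u)\rangle-\tau\langle\lambda,r(u')\rangle.
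\end{aligned}
\end{equation}
It is convex and continuous in $w'$, and $\Gamma(w',w)=-\Gamma(w,w')$. The solution set of the variational inequality in \cite{BZL} is
\[
\M^*=\{w^*\in\M\mid \Gamma(w,w^*)\ge0\ \text{ for all } w\in\M\}.
\]
Its elements are the saddle points of the Lagrangian $\phi(u)-\tau\langle\lambda,r(u)\rangle$, that is, the solutions of \eqref{prob} together with their multipliers.

\section{Main results}

We first prove convergence in the variables that the algorithm computes. We then obtain the ergodic rate in the variables of \cite{BZL}.

\subsection{P-PPA and its global convergence}

The real parameters $(\sigma,\rho,s,\tau,\varepsilon)$ are subject to
\begin{equation}\label{par}
s>0,\qquad \sigma s>1,\qquad (\sigma s-1)(\rho s-1)>\tau^2\varepsilon^2,\qquad \tau\neq0.
\end{equation}
We abbreviate $r^k=r(u^k)$ and
\[
\bar\sigma=\sigma+\frac{\tau^2-1}{s},\qquad
\bar\rho=\rho+\frac{\tau^2-1}{s},\qquad
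\hat\rho=\rho+\frac{\varepsilon^2-1}{s}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (P-PPA \cite{BZL})
\smallskip\hrule\smallskip
\noindent From any $(x^0,y^0,\lambda^0)$, set $\bl^0=\lambda^0-\frac{\tau+\varepsilon}{s}r^0$ and compute, for $k=0,1,\dots$,
\begin{subequations}
\begin{align}
x^{k+1}&=\arg\min_{x\in\mathcal{X}}\Bigl\{f(x)+\frac{\bar\sigma}{2}\Bigl\|A(x-x^k)-\frac{\tau}{\bar\sigma}\bl^k\Bigr\|^2\Bigr\},\label{sx}\\
\bl^{k+\frac12}&=\bl^k-\frac{\tau-\varepsilon}{s}\bigl[A(2x^{k+1}-x^k)+By^k-c\bigr],\label{sh}\\
y^{k+1}&=\arg\min_{y\in\mathcal{Y}}\Bigl\{g(y)+\frac{\bar\rho}{2}\Bigl\|B(y-y^k)-\frac{\tau}{\bar\rho}\bl^{k+\frac12}\Bigr\|^2\Bigr\},\label{sy}\\
\bl^{k+1}&=\bl^k-\frac1s\bigl[\tau r^{k+1}+\tau A(x^{k+1}-x^k)+\varepsilon B(y^{k+1}-y^k)\bigr].\label{sl}
\end{align}
\end{subequations}
\hrule\medskip

By \eqref{par} we have $\bar\sigma,\bar\rho>0$, so each subproblem is strongly convex and has a unique solution. The algorithm produces the sequence $v^k$ below, while the theorems of \cite{BZL} are stated for $w^k$:
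\begin{equation}\label{vw}
v^k=(x^k,y^k,\bl^k),\qquad w^k=(x^k,y^k,\lambda^k),\qquad \lambda^k=\bl^k+\frac{\tau+\varepsilon}{s}\,r^k.
\end{equation}
We work with $v^k$ and the symmetric matrix
\[
H=\begin{bmatrix}
\bar\sigma A^TA&0&\tau A^T\\
0&\hat\rho B^TB&\varepsilon B^T\\
\tau A&\varepsilon B&sI
\end{bmatrix}.
\]

\begin{lemma}\label{pd}
Under \eqref{par}, the matrix $H$ is positive definite.
\end{lemma}

\begin{proof}
The form $Q(a,b)=(\sigma s-1)\|a\|^2-2\tau\varepsilon\langle a,b\rangle+(\rho s-1)\|b\|^2$ is positive definite, since \eqref{par} gives it a positive leading coefficient and a negative discriminant. For $z=(p,q,\ell)$, $a=Ap$ and $b=Bq$,
\begin{equation}\label{sq}
s\|z\|_H^2=Q(a,b)+\|s\ell+\tau a+\varepsilon b\|^2.
\end{equation}
This is positive unless $a=b=\ell=0$, and then $z=0$ by the rank assumption.
\end{proof}

The next lemma contains all the computation with the iteration.

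\begin{lemma}\label{step}
For every $k\ge0$ and $v=(x,y,\lambda)\in\M$,
\begin{align}
\Gamma(v^{k+1},v)&\le\langle v^{k+1}-v,\ H(v^k-v^{k+1})\rangle\label{key}\\
&=\tfrac12\bigl(\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2-\|v^k-v^{k+1}\|_H^2\bigr).\label{key2}
\end{align}
\end{lemma}

\begin{proof}
Put $a=A(x^k-x^{k+1})$, $b=B(y^k-y^{k+1})$ and $\ell=\bl^k-\bl^{k+1}$. Then \eqref{sl} reads $\tau r^{k+1}=\tau a+\varepsilon b+s\ell$. Substitute this into \eqref{sh}, whose bracket is $r^{k+1}-a+b$, to get
\[
\tau\bl^{k+\frac12}=\tau\bl^k-\frac{\tau-\varepsilon}{s}\bigl[(\tau+\varepsilon)b+s\ell\bigr]
=\tau\bl^{k+1}+(\hat\rho-\bar\rho)b+\varepsilon\ell.
\]
Lemma \ref{opt} applied to \eqref{sx} and \eqref{sy}, together with \eqref{sl}, now gives
\begin{align*}
f(x^{k+1})-f(x)&\le\bigl\langle A(x^{k+1}-x),\ \tau\bl^{k+1}+[\bar\sigma a+\tau\ell]\bigr\rangle,\\
g(y^{k+1})-g(y)&\le\bigl\langle B(y^{k+1}-y),\ \tau\bl^{k+1}+[\hat\rho b+\varepsilon\ell]\bigr\rangle,\\
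0&=\bigl\langle\bl^{k+1}-\lambda,\ -\tau r^{k+1}+[\tau a+\varepsilon b+s\ell]\bigr\rangle.
\end{align*}
Add these relations. The square brackets correspond to the three block rows of $H$ and yield the right side of \eqref{key}. The other terms on the right sum to $\tau\langle\lambda,r^{k+1}\rangle-\tau\langle\bl^{k+1},r(u)\rangle$; moving them to the left yields $\Gamma(v^{k+1},v)$. Finally, \eqref{key2} follows by expanding the square of $v^k-v=(v^k-v^{k+1})+(v^{k+1}-v)$.
\end{proof}

\begin{theorem}\label{conv}
Let \eqref{par} hold and $\M^*\neq\emptyset$. From any starting point, the sequence $\{w^k\}$ of Algorithm 1 converges to a point of $\M^*$.
\end{theorem}

\begin{proof}
For $v\in\M^*$, the left side of \eqref{key} is nonnegative. By \eqref{key2}, $\|v^k-v\|_H$ is then nonincreasing and $v^k-v^{k+1}\to0$. In particular, a subsequence of $\{v^{k+1}\}$ converges to some $v^\infty\in\M$. Along it, \eqref{key} gives $\Gamma(v^\infty,v)\le0$ for every $v\in\M$, so $v^\infty\in\M^*$ by antisymmetry. Thus $\|v^k-v^\infty\|_H$ is nonincreasing and has a subsequence tending to zero, whence $v^k\to v^\infty$. Now $r^k\to0$ by \eqref{sl}, and so $w^k\to v^\infty$ by \eqref{vw}.
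\end{proof}

\begin{remark}
The hypothesis $\M^*\ne\emptyset$ is the one used in the proof in \cite{BZL}, and it cannot be weakened because the conclusion implies it. In \cite{BZL} it is said to follow from solvability of \eqref{prob}, but that inference needs a constraint qualification. For example, let $\mathcal{X}$ be the closed unit disc, $\mathcal{Y}=\R$, $f(x)=x_1$ and $g=0$, with constraints $x_1-y=0$ and $x_2=1$. Both matrices have full column rank, and the only feasible point is $x=(0,1)$, $y=0$. At a saddle point, minimality in $y$ would force $\lambda_1=0$. Then $(0,1)$ would minimize $x_1-\tau\lambda_2x_2$ over the disc, which is false for every $\lambda_2$.
\end{remark}

\subsection{Ergodic convergence rate}

Let $\mathbf{w}_t=\frac{1}{t+1}\sum_{k=0}^t w^{k+1}$ and let $\mathbf{u}_t$ be its $(x,y)$-part. The rate in \cite{BZL} is measured with the matrix
\[
G=\begin{bmatrix}
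\bigl(\sigma+\frac{\varepsilon^2-1}{s}\bigr)A^TA&0&-\varepsilon A^T\\
0&\bar\rho B^TB&-\tau B^T\\
-\varepsilon A&-\tau B&sI
\end{bmatrix}.
\]

\begin{theorem}\label{rate}
Let \eqref{par} hold. For every $t\ge0$ and $w\in\M$, the iterates of Algorithm 1 satisfy
\[
\phi(\mathbf{u}_t)-\phi(u)+\langle\mathbf{w}_t-w,\mathcal{J}(w)\rangle
\le\frac{\|w^0-w\|_G^2}{2(t+2)}\le\frac{\|w^0-w\|_G^2}{2(t+1)}.
\]
\end{theorem}

\begin{proof}
Shift $w$ as the iterates are shifted in \eqref{vw}: let $v=\bigl(x,y,\lambda-\frac{\tau+\varepsilon}{s}r(u)\bigr)\in\M$. Then
\begin{equation}\label{inv}
\Gamma(w^{k+1},w)=\Gamma(v^{k+1},v)\qquad\text{and}\qquad\|w^0-w\|_G^2=\|v^0-v\|_H^2.
\end{equation}
The first identity holds because the shift lowers both inner products in the last line of \eqref{gap} by the same amount, $\frac{\tau+\varepsilon}{s}\langle r^{k+1},r(u)\rangle$. For the second, write $w^0-w=(p,q,\mu)$, $v^0-v=(p,q,\ell)$, $a=Ap$ and $b=Bq$. Completing the square gives $s\|w^0-w\|_G^2=Q(a,b)+\|s\mu-\varepsilon a-\tau b\|^2$. This equals \eqref{sq}, since $s\mu=s\ell+(\tau+\varepsilon)(a+b)$.

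By convexity, \eqref{inv} and Lemma \ref{step},
\[
2(t+1)\,\Gamma(\mathbf{w}_t,w)\le2\sum_{k=0}^t\Gamma(v^{k+1},v)
\le\|v^0-v\|_H^2-\Bigl(\sum_{k=0}^t\|v^k-v^{k+1}\|_H^2+\|v^{t+1}-v\|_H^2\Bigr).
\]
Dropping the parenthesis already gives the bound of \cite{BZL}. The $t+2$ vectors inside it sum to $v^0-v$, so by the Cauchy--Schwarz inequality it is at least $\|v^0-v\|_H^2/(t+2)$. This gives the sharper bound.
\end{proof}

\begin{remark}
The factor $1/(2(t+2))$, and the idea of obtaining it by keeping the squared steps, are due to Gu and Yang \cite{GY} in the setting of the abstract PPA.
\end{remark}

\begin{remark}
The proofs also cover closed proper convex $f$ and $g$ that take the value $+\infty$, provided their domains meet $\mathcal{X}$ and $\mathcal{Y}$, respectively. Restrict $\M$ to the points where $\phi$ is finite. In Theorem \ref{conv}, pass to the limit by lower semicontinuity, which also shows that $\phi$ is finite at the limit.
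\end{remark}

\section{Conclusion and discussion}

We have proved both convergence theorems of \cite{BZL} for all admissible parameters and starting points. The original route first solves for $\lambda^{k+1}$. It then eliminates this multiplier from the $x$-condition and from the $y$-condition, rewrites the half step, and derives the recursion for $\bl^k$. Here those calculations are replaced by the single substitution in Lemma \ref{step}, and that lemma serves both theorems. The matrix $G$ and the identities \eqref{inv} are needed only to express the rate in the original notation.

The saving comes from the fact that P-PPA has two proximal descriptions, related by a shift of the multiplier. When $\varepsilon=\tau$, the matrices $G$ and $H$ differ only in the signs of their off-diagonal blocks, as do the familiar dual-primal and primal-dual orderings of the customized PPA \cite{GHY,HY}. The invariance of the gap does not depend on the number of blocks or on the size of the shift. It may therefore shorten the analysis of other methods for linear equality constraints, such as the multi-block method of \cite{BLDL}.

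\end{document}
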